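# Optimizing the Hurwicz criterion in separable decision processes with binary chance nodes: undecidability and a dichotomy for randomized strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resolute choice under the Hurwicz criterion in finite, fully observable, terminating decision processes whose chance nodes are binary and separable. Cycles are allowed, as in an interval Markov decision process. Fix a rational degree of pessimism $0<\alpha<1$ and a rational interval $I$, and let each chance node carry either a sharp probability or the interval $I$. If $I$ is neither a point nor $[0,1]$, we prove that it is undecidable whether the optimal value reaches a given threshold, for deterministic and for randomized strategies. For such an interval, there is also a process that has optimal strategies but no computable one. In the two remaining cases, we compute the optimal value over randomized strategies (with observable draws) in polynomial time from the Γ-maximin values. For finite separable decision trees and deterministic strategies, the problem is NP-complete whenever $I$ is not a point.

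**Key words:** Sequential decision making; Imprecise probabilities; Hurwicz criterion; Resolute choice; Undecidability; Exact algorithms

## 1 Introduction

When probabilities are only known to lie in intervals, a strategy has a lower expected utility $L$ and an upper expected utility $U$. The Γ-maximin criterion maximizes $L$, the Γ-maximax criterion maximizes $U$, and the Hurwicz criterion maximizes $\alpha L+(1-\alpha)U$. For $0<\alpha<1$, the best strategy from the root need not be the best one from a later node. Jaffray and Jeleva [10] therefore combine this criterion with resolute choice [14]: a strategy is selected at the outset and carried out to the end.

Jeantet and Spanjaard [11] asked how such a strategy can be computed. They called a decision tree *separable* when the probabilities at different chance nodes can be selected independently. They proved NP-hardness for non-separable trees, and further hardness results for multiple priors followed [6]. For separable trees they gave a bicriteria rolling back procedure. It is quadratic when every chance node expresses complete ignorance, but it comes with no polynomial bound for general intervals. This leaves open whether separability makes the criterion tractable, either in trees or in compact models such as Markov decision processes (MDPs).

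For interval MDPs, both extreme criteria can be optimized by dynamic programming [7]. Scheftelowitsch *et al.* [18] study the trade-off between worst, average and best cases, but only among stationary deterministic policies. Hahn *et al.* [8] prove PSPACE-hardness for several simultaneous worst-case objectives. Benyamine *et al.* [2] characterize the monotone law-invariant criteria that satisfy Bellman equations, which leaves open what other algorithms can do. Undecidability is known for partially observable MDPs [13], for deterministic strategies in stochastic games with several objectives [4], and for equilibria of multiplayer games [19]. We know of no earlier hardness result for the Hurwicz criterion under separability, with full observation and a single utility function.

We show that *one type of imprecise coin makes the problem undecidable*. Its interval can be any rational interval other than a point or $[0,1]$, for instance $[0.499,0.501]$. All other probabilities are sharp, the process terminates almost surely, and $\alpha$ is any rational number in $(0,1)$. The result holds for deterministic and randomized strategies, and also under discounting.

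For randomized strategies, the two excluded cases are decidable. If sharp probabilities are mixed only with complete ignorance, computing the Hurwicz value is no harder than computing Γ-maximin values. Together, these results classify all binary interval models for randomized strategies. We also settle the complexity of the separable trees of [11]: with deterministic strategies, the problem is NP-complete.

Encoding the counters of a machine in continuation values is a known idea [4, 19]. Two difficulties are specific to our setting. The criterion supplies only two coordinates, and randomization convexifies the set of achievable vectors. We overcome both by using the imprecise coin to generate an exact arc of a parabola. A point of this arc cannot be imitated by a mixture of other achievable points, and its abscissa can be multiplied or divided by suitable constants.

Section 2 recalls the single stage setting. Section 3 defines the multistage model and states the dichotomy. Section 4 gives the algorithm, and Section 5 proves the hardness results. Section 6 lists the questions that remain open.

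## 2 Single stage decisions with a probability interval

Consider a lottery that yields utility $u_1$ with a probability $p\in I=[a,b]$, and $u_2$ otherwise. Its *vector* $(L,U)$ consists of its smallest and largest expected utilities. Writing $s=\alpha/(1-\alpha)$, its Hurwicz value is
$$\alpha L+(1-\alpha)U=(1-\alpha)(sL+U).$$

Suppose that the two branches lead instead to lotteries with vectors $(L_1,U_1)$ and $(L_2,U_2)$. Under separability, the compound lottery satisfies
$$L=\min_{p\in I}\{pL_1+(1-p)L_2\},\qquad U=\max_{p\in I}\{pU_1+(1-p)U_2\}. \tag{1}$$
Write $t^+=\max\{t,0\}$. When $U_1\ge U_2$, these equations become
$$L=bL_1+(1-b)L_2-(b-a)(L_1-L_2)^+,\qquad U=bU_1+(1-b)U_2. \tag{2}$$

**Proposition 1.** *Let $a<b$ be rational. Every rational pair $(L,U)$ with $L\le U$ is the vector of a lottery with interval $I$ and two rational utilities.*

*Proof.* Put $d=(U-L)/(b-a)$, $u_2=L-ad$ and $u_1=u_2+d$. ■

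## 3 Multistage decisions with probability intervals

A *process* is a finite rooted directed graph with three kinds of nodes:

- a *leaf* carries a rational utility;
- a *decision node* has a nonempty list of successors;
- a *chance node* has two branches and a rational interval for the probability of the first. It is *sharp* if this interval is a point.

Unfolding the graph gives a decision tree, which is infinite when a cycle can be reached. We take this tree to be separable: a probability is selected independently at each occurrence of a chance node.

Let $\eta_T$ be the largest probability of not having reached a leaf after $T$ steps, over all starting nodes, decisions and admissible probabilities. It can be computed by backward induction. The process is *terminating* if $\eta_T<1$ for some $T$, in which case $\eta_T$ decreases geometrically. An *$I$-process* is a terminating process in which every chance node is sharp or carries the interval $I$.

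A *deterministic strategy* selects a branch at each decision node of the unfolded tree. A *randomized strategy* may also, on arriving at any node, make a draw from a finite sharp lottery of its own choosing. The draw is observable and becomes part of the history, so later decisions and later probabilities may depend on it. Its effect is to average the vectors of the continuations. The *optimal value* over a class of strategies is the supremum of their Hurwicz values at the root.

We will repeatedly use a standard comparison principle.

**Proposition 2.** *In a terminating process, let $d$ be a bounded function on the nodes, or on the tree of a strategy. Suppose that every node with $d>0$ is a non-leaf at which $d$ is at most the expected value of $d$ one step later, for some admissible move. Then $d\le0$.*

*Proof.* Iterating the hypothesis gives $d^+\le\eta_T\sup d^+$ for all $T$. ■

Our systems of equations are built from maxima, minima and averages. Proposition 2 therefore shows that a bounded subsolution lies below a bounded supersolution, and that bounded solutions are unique. In particular, the vectors of the substrategies of a strategy form the unique bounded solution of the rolling back equations: (1) at chance nodes, the selected branch at decision nodes, and averaging at draws. They satisfy these equations by separability.

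**Example 1.** The root has interval $[0,1]$ and leads to a leaf of utility 5 or to a decision node $D$. At $D$, one chooses between lotteries with vectors $(10,20)$ and $(0,25)$, as in an example of [11]. For $\alpha=1/2$, the two deterministic strategies have vectors $(5,20)$ and $(0,25)$, both of value $12.5$. A fair draw at $D$ gives $(5,22.5)$, of value $13.75$.

We can now state the main result.

**Theorem 1.** *Fix a rational $\alpha\in(0,1)$ and a rational interval $I=[a,b]\subseteq[0,1]$.*

1. *If $a=b$ or $I=[0,1]$, the optimal value of an $I$-process over randomized strategies is rational. It can be computed in polynomial time from the process and the Γ-maximin values of its nodes.*
2. *For every other $I$, it is undecidable whether the optimal value of an $I$-process is at least a given rational number. The problem is $\Pi^0_1$-complete, both for deterministic and for randomized strategies.*

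Here $\Pi^0_1$ is the class of complements of recursively enumerable sets. Membership in this class follows because the value can be approximated. To see this, we combine the bicriteria procedure of [11] with the usual rounding of Pareto sets [16].

**Proposition 3.** *Consider a terminating process with utilities in $[0,1]$, and let $\eta_T\le\varepsilon/2$. Its optimal value over either class of strategies can be computed within $\varepsilon$ in time polynomial in its size, $T$ and $1/\varepsilon$.*

*Proof.* Cut the unfolding at depth $T$, giving utility 0 to unfinished paths. This lowers $L$ and $U$ by at most $\varepsilon/2$. Roll back sets of vectors, indexed by a node and a remaining depth, on a grid of mesh $\delta=\varepsilon/(2T+2)$. At each step, keep the nonnegative grid points that are dominated by a computed vector. For randomized strategies, use convex combinations of computed vectors instead.

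The rolling back equations are monotone and commute with adding constants. By induction, each stored vector is dominated by an achievable one. Likewise, each achievable vector exceeds some stored one by at most $(T+1)\delta$ in each coordinate. Every set has $O(\delta^{-2})$ elements. ■

## 4 Optimizing the Hurwicz criterion with sharp probabilities and complete ignorance

This section proves the first part of Theorem 1. Strategies are randomized, and every chance node is sharp or is an *ignorance node*, with interval $[0,1]$.

Let $m_v$ be the Γ-maximin value of node $v$. For $r\ge0$, let $h_v(r)$ be the supremum of $rL+U$ over the strategies starting at $v$. This function is convex and continuous, and $h_v'$ denotes its right derivative. We want $(1-\alpha)h_{\mathrm{root}}(s)$.

At a leaf of utility $u$, we have $h_v(r)=(r+1)u$. At a decision node $h_v$ is the maximum over the successors, and at a sharp node it is their weighted average.

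**Proposition 4.** *At an ignorance node $v$ with successors $v_1,v_2$,*
$$h_v(r)=\max_{i=1,2}\ \min_{0\le t\le r}\{h_{v_i}(t)+(r-t)m_v\}.$$

*Proof.* A draw at $v$ cannot increase the supremum of a linear function. So we maximize $r\min\{L_1,L_2\}+U_i$ over $i$ and over the two substrategies. Once $i$ is fixed, the other branch should follow a Γ-maximin strategy. Since $L_i\le m_{v_i}$ and $m_v=\min\{m_{v_1},m_{v_2}\}$, what remains to be maximized is
$$r\min\{L_i,m_v\}+U_i=\min_{0\le t\le r}\{tL_i+U_i+(r-t)m_v\}.$$
The vectors achievable at $v_i$ form a bounded convex set. The minimax theorem, applied to its closure, gives the formula. ■

**Caps and their indices.** Turn each ignorance node $v$ into a decision node, and insert on each of its branches a new node $c$, called a *cap*. Let $\hat c$ be the successor of $c$, and put $m_c=m_v$ and
$$h_c(r)=\min_{0\le t\le r}\{h_{\hat c}(t)+(r-t)m_c\}.$$
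The *index* $\theta_c$ is the least $t\ge0$ with $h'_{\hat c}(t)\ge m_c$, or $+\infty$ if there is none. By convexity,
$$h_c(r)=\begin{cases}h_{\hat c}(r)&\text{if }r\le\theta_c,\\ rm_c+u_c&\text{if }r\ge\theta_c,\end{cases}\qquad\text{where }u_c=h_{\hat c}(\theta_c)-\theta_cm_c. \tag{3}$$
Moreover $h_c\le h_{\hat c}$ everywhere. Thus a cap has no effect below its index and behaves like a leaf above it. We find the indices in increasing order, much as Gittins indices are computed one at a time [20].

Let $F$ be a set of caps for which $u_c$ is known. Consider the ordinary MDP in which a leaf of utility $u$ pays $(r+1)u$, a cap $c\in F$ is a leaf paying $rm_c+u_c$, and the other caps are passed through. It is terminating, because probabilities 0 and 1 were admissible at ignorance nodes. Denote its optimal values by $g^F_v(r)$.

We use two standard facts [17]. First, $g_v^F(r)$ is the maximum of the affine functions $rL_v^\pi+U_v^\pi$ associated with stationary deterministic policies $\pi$. Second, $g^F(r)$ is the least solution of the Bellman inequalities, which are jointly linear in the values and in $r$.

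**The algorithm.** Each round starts with a number $t<s$ and the set $F=\{c:\theta_c<t\}$. Initially $t=0$ and $F=\emptyset$.

*Step A: find the caps of index $t$.* By (3) and uniqueness, $h(t)=g^F(t)$, so $h(t)$ can be computed. The derivatives $d_v=h_v'(t)$ are the unique solution of the following system:

- $d_v$ is the utility at a leaf, and the weighted average of the successors at a sharp node;
- at a decision node, $d_v$ is the maximum of $d_{v'}$ over the successors with $h_{v'}(t)=h_v(t)$;
- $d_c=m_c$ for $c\in F$, and $d_c=\min\{m_c,d_{\hat c}\}$ for $c\notin F$.

We solve it by the monotone iteration familiar from obstacle problems [3]. First treat every cap as a leaf of value $m_c$ and solve the resulting MDP. If a cap $c\notin F$ that is still a leaf has $d_{\hat c}<m_c$, replace its equation by $d_c=d_{\hat c}$ and solve again. The previous solution is a supersolution of the new system, so no value increases. Hence $d_{\hat c}<m_c$ remains true for every cap already released. After at most one release per cap, the system is solved.

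A cap $c\notin F$ has index $t$ exactly when $d_{\hat c}\ge m_c$. Add these caps to $F$, with $u_c=h_{\hat c}(t)-tm_c$.

*Step B: advance to the next index.* For each $c\notin F$, find the least minimizer $\tau_c$ of $g^F_{\hat c}(r)-rm_c$ on $[t,s]$. This takes two linear programs. Let $t^*$ be the minimum of $s$ and all the $\tau_c$. If $t^*=s$, return $(1-\alpha)g^F_{\mathrm{root}}(s)$. Otherwise start a new round with $t=t^*$.

**Proposition 5.** *Given the values $m_v$, the algorithm returns the optimal value in polynomial time.*

*Proof.* After Step A we have $F=\{c:\theta_c\le t\}$. Let $\theta$ be the minimum of $s$ and the indices of the caps outside $F$, so that $\theta>t$. By (3) and Proposition 2,
$$h=g^F\text{ on }[t,\theta],\qquad h\le g^F\text{ on }[t,\infty).$$

For $c\notin F$, the function $g^F_{\hat c}(r)-rm_c$ is strictly decreasing on $[t,\theta]$, so $\tau_c\ge\theta$. If $\theta<s$, take $c\notin F$ with $\theta_c=\theta$. The displayed relations give
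$$(g^F_{\hat c})'(\theta)\ge h'_{\hat c}(\theta)\ge m_c,$$
and hence $\tau_c=\theta$. In all cases $t^*=\theta$. This proves the invariant and the correctness of the output.

Every round after the first adds a cap to $F$. Thus only polynomially many linear programs are solved, and it remains to bound the sizes of the numbers.

For any $F$ and $\pi$, the absorption probabilities and the numbers $L_v^\pi$ depend only on the sharp probabilities, the utilities and the $m_c$. Their bit sizes have a polynomial bound that is independent of the round. Each $U_v^\pi$ is a combination of utilities and earlier $u_c$, with absorption probabilities as coefficients.

If $t^*<s$, it is a breakpoint of some $g^F_{\hat c}$, since the slope is below $m_c$ on its left and at least $m_c$ on its right. Therefore
$$t^*=\frac{U^\pi_{\hat c}-U^{\pi'}_{\hat c}}{L^{\pi'}_{\hat c}-L^\pi_{\hat c}}$$
for two policies $\pi,\pi'$. Each $u_c$ created in the next round equals $t^*(L^{\pi''}_{\hat c}-m_c)+U^{\pi''}_{\hat c}$ for some policy $\pi''$. So each round multiplies a common denominator of the stored numbers by an integer whose bit size is polynomial and independent of the round. Finally, $t\le s$ and $|u_c|\le(2s+1)\max|u|$. All numbers therefore have polynomial size. ■

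In Example 1, the cap before $D$ has $m_c=5$ and $h_D(r)=\max\{10r+20,25\}$. Its index is $1/2$ and $u_c=22.5$, so the value $13.75$ is optimal.

The numbers $m_v$ are the values of a terminating simple stochastic game [5], with rational probabilities and payoffs. They can be computed in polynomial time when the process is acyclic, or when it is discounted at a fixed rate [9]. In both cases the whole computation is polynomial.

In general the dependence on $m_v$ cannot be avoided. Add a new ignorance root leading to $v$ or to a leaf with the largest utility $\bar u$. The optimal value is then $\alpha m_v+(1-\alpha)\bar u$. For $I=[0,1]$, computing the Hurwicz value and computing Γ-maximin values are thus equivalent under polynomial-time Turing reductions.

## 5 Optimizing the Hurwicz criterion with an arbitrary interval

Fix $I=[a,b]$ with $a<b$. We first introduce coordinates in which (2) acts as a penalty, and derive the result on trees. We then build the parabola and simulate counter machines.

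**Schemes.** A *scheme* is a finite rooted graph with four kinds of nodes:

- *points* $(x,y)\in\mathbb Q^2$ with $0\le x\le1$, which are its leaves;
- *choices* $v_1\vee\dots\vee v_k$;
- *mixtures* $wv_1+(1-w)v_2$, with $w\in(0,1)$ rational;
- *couplings* $\langle v_1,v_2\rangle$.

We require a scheme to be terminating even if its couplings are treated as choices.

Fix a rational penalty $M>0$, and put $\lambda=M/(b-a)$. A strategy has an *outcome* $(x,y)$, obtained by rolling back. A choice passes on the selected outcome, mixtures and draws take averages, and a coupling returns
$$\begin{aligned}x&=bx_1+(1-b)x_2-(b-a)(x_1-x_2)^+,\\ y&=by_1+(1-b)y_2-M(x_1-x_2)^+.\end{aligned}\tag{4}$$

These equations have a unique bounded solution. Indeed, $x$ is the lower expectation of the abscissas when couplings carry the interval $I$, so $x\in[0,1]$. The quantity $z=y-\lambda x$ satisfies $z=bz_1+(1-b)z_2$ at couplings, so it is an ordinary expectation.

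A scheme is *graded* if its nodes have rational levels $n(v)$ such that:

- a choice has the same level as each of its successors;
- a mixture has level $wn(v_1)+(1-w)n(v_2)$;
- a coupling of level $n$ has successors of levels $n+1-b$ and $n-b$, in this order.

**Proposition 6.** *From a graded scheme with its levels, a penalty $M$ and a rational $\beta>0$, one can construct in polynomial time an $I$-process and a rational $G$ with the following property. A strategy with outcome $(x,y)$ at the root of the scheme has, in the process, the vector*
$$(L,U)=(\beta x,\ y-\lambda x+G).$$
*The graph and the probabilities do not depend on $\beta$. If the scheme is a tree, so is the process.*

*Proof.* Turn choices into decision nodes, mixtures into sharp nodes, and couplings into chance nodes with interval $I$. Let $\Omega$ be twice the maximum of $|y-\lambda x|$ over the points. Using Proposition 1, replace each point $v=(x,y)$ by a lottery with vector
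$$(\beta x,\ y-\lambda x+\Omega n(v)+G_0), \tag{5}$$
where $G_0$ is large enough to make all these pairs ordered.

Given a strategy, evaluate (5) at every node of its tree. At a coupling, the second coordinates of the successors differ by $z_1-z_2+\Omega\ge0$. Equation (2) therefore applies, and it agrees with (4) and the condition on levels. The equations at the other nodes follow directly from the conditions on levels. By uniqueness, (5) is the vector at every node. Take $G=G_0+\Omega n(\mathrm{root})$. ■

**Theorem 2.** *Fix a rational $\alpha\in(0,1)$ and a rational interval $I$ that is not a point. For finite separable decision trees whose chance nodes are binary and are sharp or carry $I$, it is NP-complete to decide whether some deterministic strategy reaches a given Hurwicz value.*

*Proof.* A strategy can be evaluated in polynomial time by (1), so the problem is in NP. We reduce from Subset Sum.

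INSTANCE: positive integers $k_1,\dots,k_n$ with sum $S$, and an integer $K$ with $0\le K\le S$.

QUESTION: does some subset of the $k_i$ have sum $K$?

Let $X$ be the uniform mixture, built from binary mixtures, of the $n$ choices $(0,0)\vee(k_i/S,k_i/S)$. Its outcomes are the pairs $(x_1,x_1)$ for which $nSx_1$ is a subset sum. Put $\xi=K/(nS)$, take the root $\langle X,(\xi,0)\rangle$, and let $M=2$. Give level 1 to all nodes of $X$, level 0 to $(\xi,0)$, and level $b$ to the root.

At the root, $y=bx_1-2(x_1-\xi)^+\le b\xi$, with equality exactly when $x_1=\xi$. Apply Proposition 6 with $\beta=\lambda/s$. The Hurwicz value is then $(1-\alpha)(y+G)$. It can reach $(1-\alpha)(b\xi+G)$ exactly on positive instances. ■

From now on, assume also that $I\ne[0,1]$. If $b=1$, then $a>0$, and exchanging the two branches replaces $I$ by $[0,1-a]$. We may thus assume $0<b<1$.

**Envelopes.** We attach to every node $v$ a concave polynomial $\varphi_v$ of degree at most two, called its *envelope*. Write $\varphi_i$ for $\varphi_{v_i}$. Each node will be of one of the following kinds.

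- **(E1)** A point on the graph of $\varphi_v$.
- **(E2)** A choice or mixture whose successors all have envelope $\varphi_v$.
- **(E3)** A mixture $wv_1+(1-w)(\xi,0)$, with $\varphi_v(x)=w\varphi_1\big((x-(1-w)\xi)/w\big)$.
- **(E4)** A mixture $\frac12v_1+\frac12v_2$, with $\varphi_1=-x^2$, $\varphi_2=-\frac{\mu}{2-\mu}x^2$ and $\varphi_v=-\mu x^2$, where $0<\mu<2$.
- **(E5)** A coupling for which $\varphi_v=b\varphi_1+(1-b)\varphi_2$ is strictly concave and $\varphi_1'\ge\varphi_2'$ on $[0,1]$.

The envelopes do not depend on $M$. We choose $M$ strictly larger than a common bound $C$ for all $|\varphi_v'|$ on $[0,1]$.

Let $A_v$ be the closure of the set of outcomes of randomized strategies at $v$, and define the *contact set*
$$T(v)=\{x:(x,\varphi_v(x))\in A_v\}\subseteq[0,1].$$

**Proposition 7.** *Every $(x,y)\in A_v$ satisfies $y\le\varphi_v(x)$. Suppose moreover that $\varphi_v$ is strictly concave and $x\in T(v)$.*

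1. *If $v$ is a choice, then $x\in T(v_i)$ for some $i$.*
2. *If $v$ is a mixture of kind (E2) or a coupling, then $x\in T(v_1)\cap T(v_2)$.*
3. *If $v$ is of kind (E4), then $\mu x\in T(v_1)$.*

*Proof.* Call $\varphi_v(x)-y$ the *slack*. Let $\Delta$ be the slack at a node minus the average slack at its successors, using weights $b$ and $1-b$ at a coupling. We check that $\Delta\ge0$.

For choices, draws and mixtures of kind (E2), this follows from concavity. For such a mixture with a strictly concave envelope, $\Delta=0$ requires $x_1=x_2$. For (E3), $\Delta=0$ identically. For (E4),
$$\Delta=\frac{x_1^2}{2}+\frac{\mu x_2^2}{2(2-\mu)}-\mu\Big(\frac{x_1+x_2}{2}\Big)^2=\frac{\big((2-\mu)x_1-\mu x_2\big)^2}{4(2-\mu)}.$$
This vanishes exactly when $x_1=\mu x$ and $x_2=(2-\mu)x$.

For a coupling,
$$\Delta=b\big(\varphi_1(x)-\varphi_1(x_1)\big)+(1-b)\big(\varphi_2(x)-\varphi_2(x_2)\big)+M(x_1-x_2)^+.$$
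If $x_1>x_2$, then $x$ lies between them, and $\Delta\ge(M-C)(x_1-x_2)>0$. If $x_1<x_2$, then $x=bx_1+(1-b)x_2$ lies strictly between them. Bound each $\varphi_i$ by its tangent at $x$. At least one of the two is strictly concave, so
$$\Delta>b(1-b)(x_2-x_1)\big(\varphi_1'(x)-\varphi_2'(x)\big)\ge0.$$
Thus $\Delta\ge0$, with equality exactly when $x_1=x_2=x$.

The slack is zero at points. Proposition 2, applied to its negative, shows that it is nonnegative everywhere. This inequality passes to the closure $A_v$.

Now apply the equation of $v$ to arbitrary elements of the compact sets $A_{v_i}$. The resulting set is compact, lies on or below the graph of $\varphi_v$, and its convex hull contains $A_v$. By strict concavity, a point of $A_v$ on the graph belongs to this set itself. Its slack is zero, so $\Delta$ and the slacks of the successors used are all zero. The equality cases above give the three assertions. ■

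The same argument applies to a single strategy with zero slack at such a node. After any draw of positive probability, its substrategies have zero slack at the abscissas described in the proposition.

For the converse direction we use promised values, in the manner of self-generation in repeated games [1]. Call a family of sets $S(v)\subseteq[0,1]$ *self-supporting* if, for every $x\in S(v)$, one of the following holds:

- $v$ is a point of abscissa $x$;
- the equation of $v$ produces $(x,\varphi_v(x))$ from points $(x_i,\varphi_i(x_i))$ with $x_i\in S(v_i)$, using one successor at a choice and both successors otherwise.

The cases $\Delta=0$ above identify the possible $x_i$.

**Proposition 8.** *If $S$ is self-supporting and $x\in S(v)$, some deterministic strategy at $v$ has outcome $(x,\varphi_v(x))$.*

*Proof.* Label the root of the unfolding with $x$. Propagate the labels $x_i$ downward, selecting the corresponding successor at each choice. The associated points form a bounded solution of the rolling back equations of this strategy. By uniqueness, they are its outcomes. ■

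Below we specify $S$ at the named nodes. At an auxiliary node, $S$ consists of all abscissas that can be supported as above.

**Lines and parabolas.** Every use of the next two constructions refers to a fresh copy.

For a rational affine function $\ell$, define $\Lambda=\Lambda(\ell)$ by
$$\Lambda=\big(\tfrac12\Lambda+\tfrac12(0,\ell(0))\big)\ \vee\ \big(\tfrac12\Lambda+\tfrac12(1,\ell(1))\big).$$
All its nodes have envelope $\ell$. The set $S(\Lambda)=[0,1]$ supports itself: from $x$, return to $\Lambda$ with $2x$ if $x\le1/2$, and with $2x-1$ otherwise.

For a rational $\kappa>0$, define $P=P(\kappa)$ by
$$P=\big\langle\Lambda(0),\ (1-b)P+b\,(0,0)\big\rangle\ \vee\ \big\langle bP+(1-b)(1,0),\ \Lambda(\ell)\big\rangle,$$
where $\ell(x)=-\kappa(2x-1+b)$. Give $P$ the envelope $-\kappa x^2$. This construction implements the classical fact that an arc of a parabola is the union of two affine images of itself.

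In the first coupling, the successors have envelopes $0$ and $-\kappa x^2/(1-b)$, by (E3). Their weighted average is $-\kappa x^2$, and their derivatives are ordered as in (E5).

In the second coupling, the envelopes are $-\kappa(x-1+b)^2/b$ and $\ell$. Their weighted average is
$$-\kappa(x-1+b)^2-\kappa(1-b)(2x-1+b)=-\kappa x^2.$$
Their derivatives satisfy $-2\kappa(x-1+b)/b\ge-2\kappa$ on $[0,1]$, so (E5) holds again.

The set $S(P)=[0,1]$ supports itself. If $x\le1-b$, take the first coupling and return to $P$ with $x/(1-b)$. Otherwise take the second and return with $(x-1+b)/b$.

**Multiplying the abscissa.** Let $v$ have envelope $-x^2$. Let $\mu\neq1$ be rational, with $0<\mu<2$ and $(1-b)\mu<1$. The mixture
$$B=\tfrac12v+\tfrac12P\Big(\frac{\mu}{2-\mu}\Big)$$
is of kind (E4), with envelope $-\mu x^2$. Define
$$\mathrm{Mul}_\mu(v)=\begin{cases}\Big\langle B,\ P\Big(\dfrac{1-b\mu}{1-b}\Big)\Big\rangle&\text{if }\mu<1,\\[3mm] \Big\langle P\Big(\dfrac{1-(1-b)\mu}{b}\Big),\ B\Big\rangle&\text{if }\mu>1.\end{cases}$$
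In both cases the successors have envelopes $-\kappa_1x^2$ and $-\kappa_2x^2$, where $0<\kappa_1<1<\kappa_2$ and $b\kappa_1+(1-b)\kappa_2=1$. Hence (E5) holds with envelope $-x^2$. Proposition 7 gives
$$x\in T(\mathrm{Mul}_\mu(v))\ \Longrightarrow\ \mu x\in T(v). \tag{6}$$
Conversely, $(2-\mu)x\in[0,1]$ whenever $0\le x\le1/2$. Therefore
$$0\le x\le\tfrac12\text{ and }\mu x\in S(v)\ \Longrightarrow\ x\text{ can be supported at }\mathrm{Mul}_\mu(v). \tag{7}$$

**Counters.** Choose primes $p_2>p_1>\max\{2,1/b\}$, and put $\mu_k=p_k/(p_k-1)$. Both $\mu_k$ and $1/\mu_k$ are admissible multipliers. Encode a pair of integers by
$$\chi(i,j)=\tfrac12\,\mu_1^{-i}\mu_2^{-j}.$$
This map is injective on $\mathbb Z^2$, because the exponent of $p_2$ determines $j$. For $i,j\ge0$, its values lie in $(0,1/2]$.

Let $o$ be the point $(1/2,-1/4)$. Define three test nodes with envelope $-x^2$:
$$V=o\vee\mathrm{Mul}_{\mu_1}(V)\vee\mathrm{Mul}_{\mu_2}(V),$$
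$$Z_1=o\vee\mathrm{Mul}_{\mu_2}(Z_1),\qquad Z_2=o\vee\mathrm{Mul}_{\mu_1}(Z_2).$$

Suppose that $x>0$ belongs to $T(V)$. By Proposition 7 and (6), either $x=1/2$, or one of $\mu_1x$ and $\mu_2x$ belongs to $T(V)$. Since $T(V)\subseteq[0,1]$, repeating this step must end at $1/2$. Hence $\chi(i,j)\in T(V)$ implies $i,j\ge0$. In the same way, $\chi(i,j)\in T(Z_1)$ implies $i=0$, and $\chi(i,j)\in T(Z_2)$ implies $j=0$.

Conversely, (7) supports the sets
$$S(V)=\chi(\mathbb N^2),\qquad S(Z_1)=\chi(\{0\}\times\mathbb N),\qquad S(Z_2)=\chi(\mathbb N\times\{0\}).$$

Now take a two-counter machine, possibly nondeterministic. For each control state $q$, create a node $v_q$ as in Table 1. All nodes displayed there have envelope $-x^2$.

| Instruction at $q$ | Node $v_q$ |
|---|---|
| Increment counter $k$ and go to $q'$ | $\mathrm{Mul}_{1/\mu_k}(v_{q'})$ |
| If counter $k$ is zero, go to $q'$; otherwise decrement it and go to $q''$ | $(\frac12v_{q'}+\frac12Z_k)\vee\mathrm{Mul}_{\mu_k}(\frac12v_{q''}+\frac12V)$ |
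| Go to $q'$ or to $q''$ | $(\frac12v_{q'}+\frac12V)\vee(\frac12v_{q''}+\frac12V)$ |
| Halt | $(0,0)$ |

*Table 1. Translation of the instructions.*

**Proposition 9.** *This graph is a graded scheme. For $i,j\ge0$, we have $\chi(i,j)\in T(v_q)$ if and only if the machine has an infinite run from $(q,i,j)$. In that case, a deterministic strategy achieves the contact point.*

*Proof.* The graph has four layers: lines, parabolas, tests and instructions. A multiplier and its mixture $B$ belong to the layer that uses them. No arc leads to a higher layer. Every cycle contains a mixture whose other branch leads to a point or to a lower layer. Thus, even if couplings are treated as choices, each layer is left with probability bounded away from zero within a bounded number of steps. This proves termination.

Next we assign levels. A line can be given any level, shared by all its nodes. A parabola can also be given any level $n$. Its couplings receive level $n$, its lines receive the levels required by the couplings, and each of its two mixtures obtains the required level by adjusting the level of its point. In the two upper layers, give level 0 to every node except the mixtures $B$. Each $B$ obtains its required level by adjusting the level of its own parabola. The other successor of a multiplier is a fresh parabola, so its level is free too. The scheme is therefore graded.

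Suppose that $\chi(i,j)\in T(v_q)$. Then $q$ is not a halting state, because $\chi(i,j)>0$. Proposition 7 and (6) yield a next control state and a code in its contact set. A zero branch requires membership in $T(Z_k)$, so the tested counter is zero. A decrement branch requires the decremented code to lie in $T(V)$, so the counter was positive. The transition is thus legal, and repeating the argument gives an infinite run.

Conversely, let $S(v_q)$ consist of the codes of all $(i,j)$ such that $(q,i,j)$ starts an infinite run. By (7), these sets and those already defined are self-supporting. Proposition 8 gives the strategy. ■

*Proof of the second part of Theorem 1.* By Minsky's theorem [15], there is a deterministic two-counter machine, with initial state $q_0$, whose set of halting inputs $(i,j)$ is complete for the recursively enumerable sets. Build its scheme, with root $v_{q_0}$.

Given an input $(i,j)$, put $x_0=\chi(i,j)$ and apply Proposition 6 with $\beta$ determined by
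$$s\beta=\lambda+2x_0. \tag{8}$$
By Proposition 7, an outcome $(x,y)$ has Hurwicz value
$$(1-\alpha)(y+2x_0x+G)\le(1-\alpha)\big(x_0^2-(x-x_0)^2+G\big).$$
Take the threshold $H_0=(1-\alpha)(x_0^2+G)$. Since $A_{v_{q_0}}$ is compact, the optimal value over randomized strategies reaches $H_0$ exactly when $x_0\in T(v_{q_0})$.

By Proposition 9, if the machine runs forever, a deterministic strategy attains $H_0$. If it halts, even the supremum over randomized strategies is strictly smaller. This proves $\Pi^0_1$-hardness for both classes. Proposition 3, after rescaling the utilities, shows that "the optimal value is below the threshold" is semidecidable. Both problems are therefore $\Pi^0_1$-complete. ■

The undecidability proof also covers every class of strategies between the two, such as strategies that randomize only over their next decision.

The construction has further consequences. Call a strategy *computable* if a program, given the history, outputs its decisions and approximates the probabilities of its draws to any precision. In a *discounted* process with factor $\gamma$, a utility reached after $t$ steps is multiplied by $\gamma^t$.

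**Theorem 3.** *Let $I$ be a rational interval that is neither a point nor $[0,1]$. The following statements hold for deterministic and for randomized strategies.*

1. *For each rational $\alpha\in(0,1)$, the threshold problem is undecidable on one fixed graph with fixed probabilities. Only the utilities and the threshold are input.*
2. *There is one fixed $I$-process for which the problem is undecidable when only $\alpha$ and the threshold are input.*
3. *For each rational $\alpha\in(0,1)$, some $I$-process has an optimal strategy but no computable optimal strategy.*

*All three statements also hold for discounted $I$-processes, for every rational $\gamma<1$ above a bound less than 1 that depends only on $I$.*

*Proof.* In the preceding proof the scheme is fixed, and the input affects only $\beta$ and the threshold. This gives the first statement. For the second, fix $\beta=1$ and solve (8) for $s$, hence for $\alpha$.

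For the third, use Kleene's decidable infinite binary tree with no computable infinite branch (see [12]). Take a two-counter machine that guesses one bit after another and halts as soon as the guessed word leaves the tree. It has infinite runs, but no computable one. In the associated process, $H_0$ is attained by a deterministic strategy, and every optimal strategy has zero slack at $x_0$.

Follow an optimal strategy through the nodes $v_q$. At each draw, search for a result of positive probability, and at each choice, read the decision. By the remark after Proposition 7 and the proof of Proposition 9, this produces an infinite run. If the strategy were computable, the run would be computable too.

It remains to introduce discounting. Our processes terminate even when the imprecise nodes are treated as decision nodes. Under that interpretation, let $\omega_v$ be one plus the maximal expected number of steps from $v$ to a leaf. Then $\omega_v=1$ at leaves, $\omega_v\ge1+\omega_{v_i}$ at decision and imprecise nodes, and $\omega_v=1+\sum_iw_i\omega_{v_i}$ at sharp nodes with probabilities $w_i$. Choose $\gamma<1$ such that $\gamma^2\omega_v\ge\omega_v-1$ for all $v$. Only two fixed graphs are involved, so this bound depends only on $I$.

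Subdivide each arc from $v$ to $v_i$ by a sharp node that continues to $v_i$ with probability $r_i$ and otherwise leads to a leaf of utility 0.

- If $v$ is a decision node or an imprecise node, put $r_i=\omega_{v_i}/(\gamma^2\omega_v)$.
- If $v$ is sharp, replace $w_i$ by $w_i\omega_{v_i}/(\omega_v-1)$ and put $r_i=(\omega_v-1)/(\gamma^2\omega_v)$.

These numbers are probabilities. A draw at a new node has the same effect as a draw at its successor. Substitution in the rolling back equations shows that the discounted vector at $v$ is the original vector divided by $\omega_v$. All Hurwicz values at the root are thus multiplied by the same positive constant. ■

## 6 Conclusion

Separability allows Γ-maximin and Γ-maximax to be solved by dynamic programming. For any fixed rational $\alpha$ strictly between these extremes, it does not prevent NP-completeness for deterministic strategies in trees, nor undecidability once cycles are allowed. For binary chance nodes and randomized strategies, the boundary is exact: the problem is decidable when only sharp probabilities and complete ignorance occur, and undecidable as soon as any other rational interval is available. The undecidability concerns exact optimization, since Proposition 3 provides additive approximations.

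Three questions remain open. The first is decidability for deterministic strategies in cyclic processes with $I=[0,1]$, where Theorem 2 only gives NP-hardness. The second is the classification of sets of probabilities on three or more branches. The third is whether the same dichotomy holds when a chance node must keep one unknown probability across all its visits, which makes the unfolded tree non-separable.
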